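# Self-Adaptive Projection Methods for Non-Lipschitz Variational Inequalities: When the Stepsize Must Recover

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when Tseng's extragradient method converges weakly in a real Hilbert space with neither a linesearch nor Lipschitz continuity. The main result is an impossibility theorem. Fix any non-Lipschitz modulus of continuity, and any deterministic rule that produces bounded stepsizes whose increases are limited by a prescribed summable sequence. Then there is a pseudomonotone operator with that modulus, a weakly lower semicontinuous norm and a unique zero, for which the iterates do not converge weakly to the zero. This covers the Liu–Yang stepsize and AdaGrad-type stepsizes. Two positive results complete the picture. For monotone uniformly continuous operators, the Liu–Yang stepsize always gives weak convergence. For quasimonotone operators, weak convergence is restored by an explicit rule that lets the stepsize grow back and needs no additional projection or operator evaluation.

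**Keywords:** Variational inequality, non-Lipschitz operator, self-adaptive stepsize, weak convergence, Riesz product

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. The variational inequality $VI(C,F)$ asks for $x^*\in C$ such that
$$\langle F(x^*),w-x^*\rangle\ge0\quad\forall w\in C.$$
We write $S$ for its solution set, and $S_D$ for the set of $x^*\in C$ that solve the dual problem
$$\langle F(w),w-x^*\rangle\ge0\quad\forall w\in C.$$
For continuous $F$ one has $S_D\subseteq S$, with equality if $F$ is also pseudomonotone.

Tseng's variant [2] of Korpelevich's extragradient method [3] uses one projection per iteration:
$$\begin{cases}w_n=P_C(z_n-\lambda_nF(z_n)),\\ z_{n+1}=w_n+\lambda_n(F(z_n)-F(w_n)).\end{cases}\tag{1.1}$$
To avoid knowing a Lipschitz constant, Liu and Yang [4] took
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|z_n-w_n\|}{\|F(z_n)-F(w_n)\|},\ \lambda_n+\xi_n\Big\},\tag{1.2}$$
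where $\mu\in(0,1)$, $\xi_n\ge0$ and $\sum\xi_n<\infty$. They obtained weak convergence for Lipschitz quasimonotone operators. Non-Lipschitz operators are usually handled by a linesearch, as in Thong and Vuong [5], at the price of repeated projections and evaluations.

Wang, Liu and Yang [1] showed that (1.2) remains useful when $F$ is quasimonotone and only uniformly continuous. They proved convergence in finite dimensions. In a general Hilbert space they found *one* weak cluster point that solves the problem, and they proved convergence of the whole sequence under an additional growth condition modelled on strong pseudomonotonicity. A Bregman-type method under uniform continuity was studied in [6]. The recent linesearch-free methods in [7, 8] assume local Lipschitz continuity or generalized smoothness, and their stepsizes stay bounded away from zero.

This leaves open whether the whole sequence converges weakly, as it does with a linesearch. The difficulty is that $\lambda_n$ may tend to zero at an uncontrolled speed, and the residual is then known to be small only when the stepsize falls. Even the exact proximal point method can fail to converge when $\sum\lambda_n^2<\infty$ [9].

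Our objective is to settle this question. The answer has three parts.

1. For **monotone** uniformly continuous $F$, the method (1.1)–(1.2) converges weakly whenever a solution exists (Theorem 4.1).
2. For **pseudomonotone** $F$, it can fail under the standing assumptions of [1]. So does *every* rule with prescribed summable increments, for *every* non-Lipschitz modulus of continuity (Theorem 5.1). This is the main result.
3. For **quasimonotone** $F$, an explicit recovery term in (1.2) gives weak convergence without the growth condition of [1] (Theorem 4.2).

Section 2 collects definitions and lemmas. Section 3 states the assumptions and the algorithm, and Section 4 proves the two convergence theorems. Section 5 proves the impossibility theorem, and Section 6 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and strong convergence, $P_C$ for the metric projection, and $N_C$ for the normal cone of $C$.

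**Definition 2.1.** An operator $F:H\to H$ is

(i) *monotone* if $\langle F(w)-F(z),w-z\rangle\ge0$ for all $w,z$;

(ii) *pseudomonotone* if $\langle F(w),z-w\rangle\ge0$ implies $\langle F(z),z-w\rangle\ge0$;

(iii) *quasimonotone* if $\langle F(w),z-w\rangle>0$ implies $\langle F(z),z-w\rangle\ge0$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is subadditive, and $\omega(s)/s$ is nonincreasing. We call it *non-Lipschitz* if $\omega(s)/s\to\infty$ as $s\downarrow0$.

**Lemma 2.1** ([10]). *If $F:H\to H$ is uniformly continuous, then for every $\epsilon>0$ there is $M>0$ with $\|F(z)-F(w)\|\le M\|z-w\|+\epsilon$ for all $z,w$.*

**Lemma 2.2** ([11]). *(i) If nonnegative sequences satisfy $V_{n+1}\le V_n-s_n+\epsilon_n$ for large $n$, and $\sum\epsilon_n<\infty$, then $\{V_n\}$ converges and $\sum s_n<\infty$.*

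*(ii) If $F:H\to H$ is monotone and continuous, then $A=F+N_C$ is maximal monotone. Hence $(I+\lambda A)^{-1}$ is single-valued and defined on $H$ for every $\lambda>0$.*

Section 5 uses a Riesz product. Let $T_k$ be integers with $T_1\ge10$ and $T_{k+1}\ge10T_k$. Let $Q$ be the set of finite sums $\sum\varepsilon_jT_j$ with digits $\varepsilon_j\in\{-1,0,1\}$; the digits of such a sum are unique. Let $Q_k$ consist of the $3^{k-1}$ sums whose highest nonzero digit is $\varepsilon_k=1$.

The product $\prod_j(1+\cos T_j\theta)$ defines a probability measure $\nu$ on the circle [12, Ch. V, §7], which we identify with $[2\pi,4\pi)$. Its Fourier coefficient $\hat\nu(m)$ is $2^{-d}$ if $m\in Q$ has $d$ nonzero digits, and is $0$ if $m\notin Q$. For real $s$, put $\phi_s(\theta)=e^{-is\theta}\in L^2(\nu)$.

**Lemma 2.3.** *(i) Each of the intervals $J_1=[2\pi,3\pi-\frac14]$ and $J_2=[3\pi+\frac14,4\pi)$ has measure at least $\frac16$.*

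*(ii) $\|\phi_s-1\|\ge\frac1{600}$ whenever $|s|\ge\frac1{10}$.*

*(iii) $\phi_{T_k}\rightharpoonup\frac12$. If $s_n\to\infty$ and $\phi_{s_n}\rightharpoonup\phi\ne0$, then $\operatorname{dist}(s_n,Q)$ is bounded and $|\phi|$ is a constant not exceeding $\frac12$.*

*Proof.* (i) Let $u=\pm\sin\theta$. Since $\hat\nu(1)=\hat\nu(2)=0$, the function $(1+u)(u-\frac14)$ has integral $\frac14$. It is at most $\frac32$, and it is nonpositive where $u\le\frac14$. Hence $\nu\{u>\frac14\}\ge\frac16$. These two sets lie in $J_1$ and $J_2$, respectively.

(ii) Dirichlet's approximation theorem gives integers $1\le q\le30$ and $m$ with $|10qs-m|\le\frac1{30}$. Then $m\ne0$, so $\hat\nu(m)\le\frac12$ and
$$1\le\|\phi_m-1\|\le10q\|\phi_s-1\|+\tfrac{4\pi}{30}\le300\|\phi_s-1\|+\tfrac12 .$$

(iii) A sum $\sum_{j\le p}c_jT_j$ with integers $|c_j|\le2$ and $c_p\ne0$ has absolute value greater than $T_p/2$. Suppose that $m\in Q$ has $d$ nonzero digits, all at positions above $p$, and that $l$ is an integer with $|l|\le T_p/2$. It follows that $m+l\in Q$ if and only if $l\in Q$, and that $\hat\nu(m+l)=2^{-d}\hat\nu(l)$. Trigonometric polynomials are dense in $L^2(\nu)$, so
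$$\phi_{m_n}\rightharpoonup2^{-d}\quad\text{if each }m_n\in Q\text{ has }d\text{ nonzero digits, at positions tending to }\infty.\tag{2.1}$$
In particular, $\phi_{T_k}\rightharpoonup\frac12$.

Now let $\phi_{s_n}\rightharpoonup\phi\ne0$. Every subsequence has a further subsequence along which $s_n-\lfloor s_n\rfloor$ converges. Along it, $\phi_{\lfloor s_n\rfloor}$ has a nonzero weak limit, so $\hat\nu(\lfloor s_n\rfloor+l)$ has a nonzero limit for some integer $l$. Thus $\lfloor s_n\rfloor+l$ eventually belongs to $Q$ and has a fixed number of nonzero digits. This proves that $\operatorname{dist}(s_n,Q)$ is bounded.

After another extraction, $\lfloor s_n\rfloor+l=m+m_n$, with $m$ fixed and $m_n$ as in (2.1). Here $d\ge1$ because $s_n\to\infty$. Therefore $\phi=2^{-d}\phi_s$ for some real $s$. ∎

## 3 Proposed Method

We use the following assumptions. The first four are those of [1].

- **(A1)** $S_D\ne\emptyset$.
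- **(A2)** $F$ is quasimonotone on $H$.
- **(A3)** $F$ is uniformly continuous on $H$.
- **(A4)** If $x_n\rightharpoonup x$, then $\|F(x)\|\le\liminf_n\|F(x_n)\|$.
- **(B)** The set $S_0=\{z\in C:F(z)=0\}\setminus S_D$ is at most countable.

The convergence theorems of [1] require $S_0=\emptyset$, which is automatic for pseudomonotone $F$.

**Algorithm 3.1.**

*Step 0.* Choose $\mu\in(0,1)$, $\rho>0$ and $\kappa\ge0$ with $\mu^2+\kappa\rho^2<1$. Choose a summable sequence $\xi_n\ge0$, a point $z_1\in H$, and $\lambda_1=\tau_1>0$.

*Step 1.* Compute $w_n=P_C(z_n-\lambda_nF(z_n))$.

*Step 2.* Compute $z_{n+1}=w_n+\lambda_n(F(z_n)-F(w_n))$.

*Step 3.* Put $d_n=\|z_n-w_n\|$, $\Delta_n=\|F(z_n)-F(w_n)\|$ and $q_n=\mu d_n/\Delta_n$, with $q_n=\infty$ if $\Delta_n=0$. Update
$$\lambda_{n+1}=\min\Big\{q_n,\ \max\Big\{\lambda_n+\xi_n,\ \min\big\{\tau_n,\sqrt{\lambda_n^2+\kappa d_n^2}\big\}\Big\}\Big\},$$
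$$\tau_{n+1}=\begin{cases}\min\{\tau_n,q_n\},&\text{if }\Delta_n>\rho,\\ \tau_n,&\text{otherwise.}\end{cases}$$

*Step 4.* Increase $n$ by one and go to Step 1.

**Remark 3.1.** For $\kappa=0$ this is exactly (1.1)–(1.2), the algorithm of [1]. For $\kappa>0$, a small stepsize can grow geometrically while the residual $d_n/\lambda_n$ stays large. The cap $\tau_n$ reacts only to large differences of $F$, which keeps it away from zero.

## 4 Convergence Analysis

Throughout this section the sequences are generated by Algorithm 3.1. Put
$$A=F+N_C,\qquad \bar\lambda=\lambda_1+\sum_n\xi_n,\qquad r_n=\frac{z_n-z_{n+1}}{\lambda_n}.$$
Steps 1 and 2 give
$$r_n\in A(w_n),\qquad\|r_n\|\le d_n/\lambda_n+\Delta_n.\tag{4.1}$$
Expanding the squares around $w_n$ gives, for every $x\in H$,
$$\|z_{n+1}-x\|^2=\|z_n-x\|^2-d_n^2+\lambda_n^2\Delta_n^2-2\lambda_n\langle r_n,w_n-x\rangle.\tag{4.2}$$
The next two lemmas extend estimates of [1] to stepsizes that may recover.

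**Lemma 4.1.** *Assume (A3), and let $\mu_1>\mu$. Then*

*(i) $\tau:=\inf_n\tau_n>0$;*

*(ii) $h_n:=\lambda_n^2-\lambda_{n+1}^2+\kappa d_n^2+2\bar\lambda\xi_n\ge0$;*

*(iii) $\lambda_n^2\Delta_n^2\le\mu_1^2d_n^2+\rho^2h_n$ for all large $n$.*

*Proof.* Apply Lemma 2.1 with $\epsilon=\rho/2$. If $\Delta_n>\rho$, then $\Delta_n\le2Md_n$, so $q_n\ge\mu/(2M)$. This proves (i).

Let $m_n=\max\{\lambda_n,\tau_n\}$. Then $\tau\le m_{n+1}\le m_n+\xi_n$. Hence $\{m_n\}$ has a positive limit, and $\lambda_n+\xi_n\le\bar\lambda$. Assertion (ii) now follows from
$$\lambda_{n+1}^2\le\max\{(\lambda_n+\xi_n)^2,\ \lambda_n^2+\kappa d_n^2\}.$$

For (iii), suppose first that $\Delta_n\le\rho$. Then
$$\lambda_n^2\Delta_n^2=\lambda_{n+1}^2\Delta_n^2+(\lambda_n^2-\lambda_{n+1}^2)\Delta_n^2\le\mu^2d_n^2+\rho^2h_n.$$
If $\Delta_n>\rho$, then $m_{n+1}\le q_n$. So $\lambda_n\Delta_n\le(m_n/m_{n+1})\mu d_n\le\mu_1d_n$ for large $n$. ∎

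**Lemma 4.2.** *Assume (A1) and (A3). Then*

*(i) $\{\lambda_n\}$ converges, and so does $\{\|z_n-x\|\}$ for every $x\in S_D$;*

*(ii) $\sum d_n^2<\infty$, $\sum\lambda_n^2\Delta_n^2<\infty$, $\Delta_n\to0$ and $\|z_{n+1}-z_n\|\to0$;*

*(iii) $\liminf_nd_n/\lambda_n=\liminf_n\|r_n\|=0$.*

*Proof.* Choose $\mu_1>\mu$ with $\mu_1^2+\kappa\rho^2<1$. For $x\in S_D$ we have $\langle r_n,w_n-x\rangle\ge\langle F(w_n),w_n-x\rangle\ge0$. Put $V_n=\|z_n-x\|^2+\rho^2\lambda_n^2$. By (4.2) and Lemma 4.1, for large $n$,
$$V_{n+1}\le V_n-(1-\mu_1^2-\kappa\rho^2)d_n^2+2\rho^2\bar\lambda\xi_n.$$
Thus $\{V_n\}$ converges and $\sum d_n^2<\infty$.

The nonnegative series $\sum h_n$ now has bounded partial sums. Hence $\{\lambda_n^2\}$ converges and $\sum\lambda_n^2\Delta_n^2<\infty$. Together with (A3) and $\|z_{n+1}-z_n\|\le d_n+\lambda_n\Delta_n$, this proves (i) and (ii).

Suppose that $d_n\ge\epsilon\lambda_n$ for some $\epsilon>0$ and all large $n$. Since $\Delta_n\to0$, eventually $q_n\ge\lambda_n$, and hence $\lambda_{n+1}\ge\lambda_n$. This contradicts $d_n\to0$. Now (4.1) gives (iii). ∎

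Part (iii) controls only a subsequence. We shall prove that *all* late iterates are close to points with small residual:
$$\operatorname{dist}(z_n,Z_\epsilon)\to0\ \text{ for every }\epsilon>0,\qquad Z_\epsilon:=\{u\in C:\|y\|\le\epsilon\text{ for some }y\in A(u)\}.\tag{4.3}$$

**Lemma 4.3.** *Assume (A1), (A3) and (4.3). Suppose either that $F$ is monotone, or that (A2), (A4) and (B) hold. Then $\{z_n\}$ converges weakly to a point of $S$, and $\|z_n-P_C(z_n-F(z_n))\|\to0$.*

*Proof.* A diagonal choice in (4.3) gives $u_n\in C$ and $y_n\in A(u_n)$ with $\|u_n-z_n\|\to0$ and $y_n\to0$. Since $u_n=P_C(u_n-F(u_n)+y_n)$, the last assertion follows from (A3) and the nonexpansiveness of $P_C$.

Let $u$ be a weak cluster point of $\{z_n\}$, and work along a subsequence with $u_n\rightharpoonup u\in C$. For $x\in C$,
$$\langle F(u_n),x-u_n\rangle\ge\langle y_n,x-u_n\rangle\to0.$$
If $F$ is monotone, this gives $\langle F(x),x-u\rangle\ge0$, so $u\in S_D$.

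In the other case we use the perturbation argument of [1, 4]. Suppose that $F(u)\ne0$. By (A4), $\|F(u_n)\|$ is eventually bounded away from zero. Hence
$$x_n:=x+\Big(|\langle y_n,x-u_n\rangle|+\frac1n\Big)\frac{F(u_n)}{\|F(u_n)\|^2}\to x,$$
and $\langle F(u_n),x_n-u_n\rangle>0$. By (A2), $\langle F(x_n),x_n-u_n\rangle\ge0$. Passing to the limit again gives $u\in S_D$.

Thus all weak cluster points lie in $S_D\cup S_0\subseteq S$, and $S_0$ is countable in both cases. At most one cluster point lies in $S_D$, because $\langle z_n,u-u'\rangle$ converges for $u,u'\in S_D$ by Lemma 4.2(i). So the set of weak cluster points is countable.

Suppose that it contains two points $u\ne u'$. The real sequence $\langle z_n,u-u'\rangle$ has two distinct cluster values, and its increments tend to zero. Its cluster values therefore fill a nondegenerate interval. Each of them comes from a weak cluster point of $\{z_n\}$, which contradicts countability. ∎

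For monotone operators we compare the iterates with an exact proximal sequence started at a point of small residual. Comparisons between trajectories are classical in the theory of monotone evolution equations; see [13].

**Theorem 4.1.** *Let $F$ be monotone and uniformly continuous, and let $S\ne\emptyset$. For all parameters allowed in Step 0, including $\kappa=0$, the sequence $\{z_n\}$ converges weakly to a point of $S$, and $\|z_n-P_C(z_n-F(z_n))\|\to0$.*

*Proof.* Since $S_D=S$, it suffices to prove (4.3). Fix $k$, and put $u_k=w_k$ and $y_k=r_k$. For $n\ge k$ define
$$u_{n+1}=(I+\lambda_nA)^{-1}u_n,\qquad y_{n+1}=(u_n-u_{n+1})/\lambda_n\in A(u_{n+1}).$$
Monotonicity gives $\langle y_n-y_{n+1},y_{n+1}\rangle\ge0$. Hence $\|y_n\|\le\|r_k\|$ for all $n\ge k$.

Monotonicity also gives $\langle r_n,w_n-u_{n+1}\rangle\ge\langle y_{n+1},w_n-u_{n+1}\rangle$. Insert this into (4.2) with $x=u_{n+1}$:
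$$\begin{aligned}\|z_{n+1}-u_{n+1}\|^2&\le\|z_n-u_{n+1}\|^2-d_n^2+\lambda_n^2\Delta_n^2-2\langle u_n-u_{n+1},w_n-u_{n+1}\rangle\\&=\|z_n-u_n\|^2+\lambda_n^2\Delta_n^2-\|(z_n-w_n)-(u_n-u_{n+1})\|^2.\end{aligned}$$
Consequently, whenever $\|r_k\|\le\epsilon$,
$$\sup_{n\ge k}\operatorname{dist}(z_n,Z_\epsilon)^2\le d_k^2+\sum_{j\ge k}\lambda_j^2\Delta_j^2.$$
By Lemma 4.2 there are arbitrarily large such $k$, and the right side tends to zero. ∎

**Theorem 4.2.** *Assume (A1)–(A4) and (B), and let $\kappa>0$. Then $\{z_n\}$ converges weakly to a point of $S$, and $\|z_n-P_C(z_n-F(z_n))\|\to0$.*

*Proof.* We verify (4.3) in two cases.

**Case A:** $\lim\lambda_n>0$. Then $r_n\to0$ by (4.1). So $w_n\in Z_\epsilon$ for large $n$, while $d_n\to0$.

**Case B:** $\lambda_n\to0$. Fix $\epsilon>0$ and put $K=(\epsilon^{-2}+\kappa)^{1/2}$. Let $j$ be large, with $d_j\ge\epsilon\lambda_j$. Since $d_j\to0$ and $\Delta_j\to0$,
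$$s_j:=\sqrt{\lambda_j^2+\kappa d_j^2}\le Kd_j\le\min\{q_j,\tau\}.$$
Hence $\lambda_{j+1}\ge s_j$. Also $\lambda_j\Delta_j\le d_j$, so $\|z_{j+1}-z_j\|\le2d_j$. Therefore
$$\lambda_{j+1}-\lambda_j\ge\frac{\kappa d_j^2}{s_j+\lambda_j}\ge\frac{\kappa}{4K}\|z_{j+1}-z_j\|.\tag{4.4}$$

For large $n$, let $m\ge n$ be the first index with $d_m<\epsilon\lambda_m$. It exists by Lemma 4.2(iii), and $w_m\in Z_{2\epsilon}$ by (4.1). Summing (4.4) over $n\le j<m$ gives
$$\operatorname{dist}(z_n,Z_{2\epsilon})\le\frac{4K}{\kappa}\lambda_m+d_m\to0.\qquad∎$$

## 5 Necessity of Stepsize Recovery

**Definition 5.1.** A *stepsize rule* for (1.1) chooses $\lambda_n>0$ as an arbitrary deterministic function of
$$z_1,\ F(z_1),\ w_1,\ F(w_1),\ \dots,\ z_n,\ F(z_n).$$
It has *summable increments* if there are $\Lambda\ge1$ and a summable sequence $\xi_n\ge0$, both independent of $F$, such that always
$$\lambda_n\le\Lambda,\qquad\lambda_{n+1}\le\lambda_n+\xi_n.$$

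Examples include (1.2), every predetermined nonincreasing sequence, and the deterministic rule of [8]. Another is the AdaGrad-type rule $\lambda_n=(1+\sum_{j<n}\|F(z_j)-F(w_j)\|^2)^{-1/2}$ of [14].

**Theorem 5.1.** *Let $H$ be separable and infinite dimensional, let $C=H$, and let $\omega$ be a non-Lipschitz modulus. For every stepsize rule with summable increments there are $z_1\in H$ and $F:H\to H$ such that*

*(i) $F$ is pseudomonotone and $S=S_D=\{0\}$;*

*(ii) $\|F(z)-F(z')\|\le\omega(\|z-z'\|)$ for all $z,z'\in H$;*

*(iii) $F$ satisfies (A4);*

*(iv) the sequence $\{z_n\}$ generated by (1.1) does not converge weakly to $0$.*

The operator will be a positive scalar function times a skew linear operator. Short steps then follow the orbit $\phi_t$ of Lemma 2.3, which is weakly close to $0$ over long stretches but comes back at the times $T_k$. During each stretch we make the iteration increase the norm until the rule lowers its stepsize. If the rule refuses infinitely often, the iterates are unbounded. If it complies, its steps are too short to damp the returns.

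We choose the values of $F$ as the method asks for them, in the manner of a resisting oracle [15], and afterwards extend them by McShane's formula [16].

### 5.1 Construction

All $O(\cdot)$ estimates are uniform in $\theta\in[2\pi,4\pi]$ and have absolute constants. We use two small absolute constants $\eta>0$ and $c\in(0,\frac12]$. They are fixed in Lemmas 5.1 and 5.2 and do not depend on any parameter chosen below.

**Parameters.** Put $\beta=\min\{\eta/\Lambda,\ \omega(c)/10\}$, $\delta_k=6^{-k}\Lambda$ and $T_0=1$. Since $\omega$ is non-Lipschitz, we can choose $\gamma_k\in(0,2^{-k}\beta]$ so small that $\alpha_k:=e^{-1500k}\delta_k\gamma_k$ satisfies
$$30\gamma_k\le\omega(c\alpha_k/2),\qquad(\Lambda\gamma_k)^2\le\alpha_k/4.\tag{5.1}$$
For $k=1,2,\dots$, choose an integer $N_k\ge2T_{k-1}$ and then an integer $T_k$ such that
$$\beta e^{-N_k}\le\gamma_k,\qquad\sum_{j\ge N_k}\xi_j\le\delta_k,\qquad T_k\ge10(N_k+\alpha_k^{-2}+k+5).\tag{5.2}$$

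Let $\nu$ be the corresponding Riesz product. Regard the complex space $L^2(\nu)$ as a real Hilbert space. It is separable, and it is infinite dimensional because the unit vectors $\phi_{T_k}$ converge weakly to $\frac12$. We may therefore identify it with $H$. Put $z_1=1$ and $(Gx)(\theta)=i\theta x(\theta)$. Then $G^*=-G$ and
$$2\pi\|x\|\le\|Gx\|\le4\pi\|x\|.$$

**The clock.** Call the terms $z_1,w_1,z_2,w_2,\dots$ *query points*. At a query point $x$ we return the vector $v(x)Gx/\|Gx\|$, with $v(x)>0$ specified below. Put
$$a_n=\frac{\lambda_nv(z_n)}{\|Gz_n\|},\qquad b_n=\frac{\lambda_nv(w_n)}{\|Gw_n\|}.$$
Since $C=H$, iteration (1.1) becomes
$$w_n=(1-ia_n\theta)z_n,\qquad z_{n+1}=(1-ib_n\theta-a_nb_n\theta^2)z_n.\tag{5.3}$$
Each query point $x$ is thus a product of such factors. Let $L(x)$ be the sum of their principal logarithms. Define the *clock* $t(x)$ and the remainder $R(x)$ by
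$$t(x)=-\frac{\int\operatorname{Im}L(x)\,d\nu}{\int\theta\,d\nu},\qquad R(x)=L(x)+it(x)\theta.$$
Then
$$x=\phi_{t(x)}e^{R(x)},\qquad\int\operatorname{Im}R(x)\,d\nu=0.\tag{5.4}$$

**The values.** For $t\ge0$, consider the profiles
$$\zeta_k(t)=\gamma_k\min\{1,(t-N_k)_+,(N_k'-t)_+\},\qquad\chi_k(t)=\beta\big(e^{-\operatorname{dist}(t,Q_k)}-e^{-k}\big)_+ .$$
The number $N_k'$ equals $\infty$ until it is assigned below. By (5.2), $\chi_k$ is supported in $[T_k/2,2T_k]$. Also $\int\chi_k\le2\beta\,3^{k-1}$.

At any moment, $\psi(t)$ denotes the maximum of $\beta e^{-t}$ and the profiles that are switched on. Thus $\psi$ is $\beta$-Lipschitz and $0<\psi\le\beta$. Initially only $\zeta_1$ is on.

We always set $v(z_n)=\psi(t(z_n))$. On an *ordinary* step we also set $v(w_n)=\psi(t(w_n))$. Every step is ordinary unless it is declared *boosted* as follows.

*Phase $k$* begins at the first $n$ with $t(z_n)\ge N_k+2$. At each step $n$ of the phase, once the rule has chosen $\lambda_n$, take the first applicable action.

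- **(a)** If $\lambda_n\le\delta_k$, end the phase and switch on $\chi_k$.
- **(b)** If the sum of $a_j^2$ over the boosted steps of this phase is at least $1$, end the phase and leave $\chi_k$ off.
- **(c)** Otherwise, declare step $n$ boosted and set $v(w_n)=4\gamma_k$.

If the phase ends at step $n$, set $N_k'=t(z_n)+2$, switch on $\zeta_{k+1}$, and treat step $n$ as ordinary.

### 5.2 Estimates

**Lemma 5.1.** *If $\eta$ is small enough, the following hold for every $n$.*

*(i) Pointwise, $|w_n|\ge|z_n|\ge\frac12$, and $a_n\le\lambda_nv(z_n)/3\le\eta$. Moreover, $a_n/2\le b_n\le2a_n$ on an ordinary step, and $3a_n\le b_n\le4a_n$ on a boosted step.*

*(ii) The increments*
$$t(w_n)-t(z_n)=a_n+O(a_n^3),\qquad t(z_{n+1})-t(z_n)=b_n+O(a_n^3)$$
*lie in $(0,\frac12]$. Both $R(w_n)-R(z_n)$ and $R(z_{n+1})-R(z_n)$ are $O(a_n^2)$.*

*(iii) If step $n$ is boosted in phase $k$, then $a_n\ge\alpha_k$, and $p_n(\theta):=\log|z_{n+1}(\theta)/z_n(\theta)|$ satisfies $a_n^2\le p_n\le720a_n^2$ and $p_n'\ge a_n^2$.*

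*(iv) If phase $k$ ends at step $n$, then $N_k'\le T_k/10$. The update leaves $\psi$ unchanged on $[0,t(z_n)+1]$, which contains the clocks of all points queried so far.*

*(v) The sum of $a_j^2$ over the ordinary steps $j\le n$ is at most $15\eta$.*

*Proof.* We use induction on $n$. By (ii) and (v), the ordinary steps before $n$ change $\log|z_j|$ by $O(\eta)$ in total. Let $E_n$ be the sum of $a_j^2$ over the boosted steps before $n$. Using (iii), for small $\eta$ we obtain
$$\tfrac12\le|z_n|\le2e^{720E_n}.$$
In particular $\|Gz_n\|\ge\pi$, which gives the bound on $a_n$.

Suppose that phase $k$ ends at step $n$. By (iii) and action (b), it contains at most $\alpha_k^{-2}+1$ boosted steps. So (ii) gives $N_k'\le N_k+\alpha_k^{-2}+5\le T_k/10$. The supports of $\chi_k$ and $\zeta_{k+1}$ lie beyond this number, and assigning $N_k'$ changes $\zeta_k$ only beyond $t(z_n)+1$. This proves (iv). By (iv) and (5.2), we also have
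$$\psi=\gamma_k\ \text{ on }[N_k+1,\infty)\quad\text{while }\zeta_k\text{ is on and }N_k'=\infty.\tag{5.5}$$

By (5.3), $|w_n|\ge|z_n|$ and
$$1\le\|Gw_n\|/\|Gz_n\|=1+O(a_n^2),\qquad t(w_n)-t(z_n)=a_n+O(a_n^3).$$
On an ordinary step, $|v(w_n)-v(z_n)|\le2\beta a_n\le\eta v(z_n)$. On a boosted step, $v(w_n)=4v(z_n)$ by (5.5). This proves (i).

The logarithms of the two factors in (5.3) have real parts $O(a_n^2)$. Their imaginary parts are $-a_n\theta+O(a_n^3)$ and $-b_n\theta+O(a_n^3)$. This proves (ii).

Let step $n$ be boosted in phase $k$. Each phase contributes at most $2$ to $E_n$, so $\|Gz_n\|\le8\pi e^{1440k}\le e^{1500k}$. Since $\lambda_n>\delta_k$ and $v(z_n)=\gamma_k$, we get $a_n\ge\alpha_k$. Furthermore,
$$p_n(\theta)=\tfrac12\log\big(1+b_n(b_n-2a_n)\theta^2+a_n^2b_n^2\theta^4\big),\qquad3a_n^2\le b_n(b_n-2a_n)\le8a_n^2.$$
For small $\eta$ this gives the rest of (iii).

Finally, let $j\le n$ be ordinary, and put $I_j=[t(z_j),t(z_{j+1})]$. Its length lies between $a_j/3$ and $3a_j$. On it, $\psi\ge v(z_j)-3\beta a_j\ge v(z_j)/2$. Hence
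$$a_j^2\le\lambda_jv(z_j)|I_j|\le2\lambda_j\int_{I_j}\psi.$$
These intervals have disjoint interiors, and together they meet the support of each switched-on $\zeta_k$ in a set of length at most $5$.

If $\chi_k$ was switched on at step $m$, then $m\ge t(z_m)\ge N_k$ and $\lambda_m\le\delta_k$. Since the rule has summable increments, (5.2) gives $\lambda_j\le2\delta_k$ for all $j\ge m$. These include all $j$ for which $I_j$ meets the support of $\chi_k$. Bounding $\psi$ by the sum of its constituents, we conclude that
$$\sum_{j\le n\text{ ordinary}}a_j^2\le2\Big(\Lambda\beta+\sum_k5\Lambda\gamma_k+\sum_k4\delta_k\beta\,3^{k-1}\Big)\le15\Lambda\beta\le15\eta.\qquad∎$$

From now on $\psi$ denotes the final function. On each bounded interval it is reached after finitely many updates. Let $E_\infty$ be the sum of $a_n^2$ over all boosted steps.

If $E_\infty<\infty$, then $\sum a_n^2<\infty$. So $R(x)$ converges uniformly along the query sequence to a bounded function $R_\infty$. With $y=e^{R_\infty}$, formula (5.4) gives
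$$\|x-\phi_{t(x)}y\|\to0\quad\text{along the query sequence.}\tag{5.6}$$

**Lemma 5.2.** *If $\eta$ is small enough, there is an absolute constant $c\in(0,\frac12]$ with the following properties.*

*(i) $\|x-x'\|\ge c\min\{1,|t(x)-t(x')|\}$ for all query points $x,x'$.*

*(ii) If $E_\infty<\infty$ and $t(z_n)\to\infty$, then $\|x-u\|\ge c$ for every query point $x$ and every weak cluster point $u$ of the query sequence.*

*Proof.* Let $x\in\{z_j,w_j\}$ and $x'\in\{z_n,w_n\}$ with $j\le n$. Let $E$ and $P$ be the sums of $a_m^2$ and $p_m$ over the boosted steps $j\le m<n$. Put $f=R(x')-R(x)$. Lemma 5.1 gives
$$f=O(E+\eta),\quad\operatorname{Re}f=P+O(\eta),\quad P\ge E,\quad P(\theta_2)-P(\theta_1)\ge E(\theta_2-\theta_1)\tag{5.7}$$
for $\theta_1\le\theta_2$. Fix an absolute $\sigma>0$ such that $|f|\le10^{-4}$ whenever $E,\eta\le\sigma$. Then take $\eta\le\sigma$ so small that always $|\operatorname{Re}f-P|\le\sigma/8$.

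(i) Put $s=t(x')-t(x)$, so that $x'/x=\phi_se^f$. Since $|x|\ge\frac12$, it suffices to bound $\|x'/x-1\|$ from below. There are three possibilities.

- If $E>\sigma$, then $|x'/x|\ge e^{\sigma/2}$ everywhere.
- If $E\le\sigma$ and $|s|\ge\frac1{10}$, Lemma 2.3(ii) gives $\|x'/x-1\|\ge\frac1{600}-2\cdot10^{-4}\ge10^{-3}$.
- If $E\le\sigma$ and $|s|<\frac1{10}$, the argument $\vartheta=-s\theta+\operatorname{Im}f$ of $x'/x$ satisfies $|\vartheta|\le\pi/2$. By (5.4),
$$\|x'/x-1\|\ge\int|\sin\vartheta|\,d\nu\ge\frac2\pi\Big|\int\vartheta\,d\nu\Big|\ge4|s|.$$

(ii) Both $y$ and $1/y$ are bounded. So (5.6) and Lemma 2.3(iii) give $u=\phi y$, where $|\phi|$ is a constant in $[0,\frac12]$. The estimates (5.7) remain true for $n=\infty$ and $f=R_\infty-R(x)$, and $|u/x|=|\phi|e^{\operatorname{Re}f}$.

If $E\le\sigma$ or $\phi=0$, then $|u/x|\le\frac34$ and $\|x-u\|\ge\frac18$. Otherwise, every value of $\log|u/x|$ on $J_2$ exceeds every value on $J_1$ by at least $\sigma/2-\sigma/4=\sigma/4$. Hence $\big|\log|u/x|\big|\ge\sigma/8$ throughout one of these intervals. By Lemma 2.3(i),
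$$\|x-u\|\ge\frac{1-e^{-\sigma/8}}{2\sqrt6}.\qquad∎$$

**Lemma 5.3.** *All query points $x,x'$ satisfy $|v(x)-v(x')|\le\frac15\omega(\|x-x'\|)$.*

*Proof.* By Lemma 5.1(iv) and (5.5), $v(x)=\psi(t(x))+h(x)$. Here $h(w_n)=3\gamma_k$ if step $n$ is boosted in phase $k$, and $h=0$ at all other query points.

Put $s=\min\{1,|t(x)-t(x')|\}$. Concavity and Lemma 5.2(i) give
$$|\psi(t(x))-\psi(t(x'))|\le\beta s\le\tfrac1{10}\omega(cs)\le\tfrac1{10}\omega(\|x-x'\|).$$
It remains to prove the same bound for $|h(x)-h(x')|$, which is at most $\max\{h(x),h(x')\}$. Let step $n$ be boosted in phase $k$. By (5.1) and Lemma 5.2(i), it suffices to show that every other query point has clock at distance at least $\alpha_k/2$ from $t(w_n)$.

Later points have clock at least $t(z_{n+1})\ge t(w_n)+\alpha_k$. Also $t(w_n)\ge t(z_n)+\frac34\alpha_k$. So we need only show that earlier points have clock at most $t(z_n)+\frac14\alpha_k$.

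By Lemma 5.1(i)–(ii), this holds for each $z_j$ with $j\le n$, for each earlier boosted $w_j$, and for each $w_j$ with $t(z_j)<N_k+1$. For any remaining $j<n$, (5.5) gives $v(z_j)=v(w_j)=\gamma_k$. Thus $b_j=a_j+O(a_j^3)$, and for small $\eta$,
$$t(w_j)\le t(z_{j+1})+a_j^2\le t(z_n)+(\Lambda\gamma_k)^2\le t(z_n)+\tfrac14\alpha_k.\qquad∎$$

### 5.3 Proof of Theorem 5.1

Write $x_1,x_2,\dots$ for the query sequence. Let $\Gamma\subset H\times[0,2\beta]$ consist of $(0,0)$, the pairs $(x_j,v(x_j))$, and all *limit pairs* $(u,v)$, meaning that $x_j\rightharpoonup u$ and $v(x_j)\to v$ along a subsequence. We claim that every $(u,v)\in\Gamma$ satisfies
$$v(x_j)\le v+\tfrac15\omega(\|x_j-u\|)\ \text{ for all }j,\qquad\text{and}\qquad v>0\ \text{ if }u\ne0.\tag{5.8}$$
For query pairs this follows from Lemma 5.3. For $(0,0)$ it follows from $\|x_j\|\ge c$ and $v(x_j)\le2\beta\le\omega(c)/5$. We treat limit pairs in three cases, and show in each that $z_n\not\rightharpoonup0$.

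**Case 1:** $E_\infty=\infty$. By (5.7), $\|x_j\|\to\infty$. There are no limit pairs, and $\{z_n\}$ is unbounded.

**Case 2:** $E_\infty<\infty$ and $t(z_n)\uparrow t_\infty<\infty$. Only finitely many phases begin, so only finitely many steps are boosted. By (5.6), $x_j\to\phi_{t_\infty}y\ne0$ strongly, and $v(x_j)\to\psi(t_\infty)>0$. Passing to the limit in Lemma 5.3 gives (5.8).

**Case 3:** $E_\infty<\infty$ and $t(z_n)\to\infty$. The clock increments tend to zero, so there are indices $n_k$ with $t(z_{n_k})-T_k\to0$. By (5.6) and Lemma 2.3(iii),
$$z_{n_k}\rightharpoonup y/2\ne0.$$
The first part of (5.8) follows from Lemma 5.2(ii) and $v(x_j)\le\omega(c)/5$.

For the second part, note that only finitely many phases end by action (b). Hence $\chi_k$ is on for all large $k$. Let $(u,v)$ be a limit pair with $u\ne0$. Along its subsequence, $\phi_{t(x_j)}\rightharpoonup u/y\ne0$. By Lemma 2.3(iii), there are $D<\infty$ and $k_j\to\infty$ with $\operatorname{dist}(t(x_j),Q_{k_j})\le D$. Thus $v(x_j)\ge\beta(e^{-D}-e^{-k_j})$ for large $j$, and $v\ge\beta e^{-D}>0$. This completes the proof of (5.8).

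**Extension.** Define
$$g(z)=\inf_{(u,v)\in\Gamma}\Big\{v+\tfrac15\omega(\|z-u\|)\Big\}.$$
Then $g(0)=0$ and $|g(z)-g(z')|\le\frac15\omega(\|z-z'\|)$. By (5.8), $g(x_j)=v(x_j)$ for all $j$.

Give $H$ its weak topology. For each $r>0$, the set $\{(u,v)\in\Gamma:\|u\|\le r\}$ is sequentially compact. Indeed, in Case 1 it is finite. In the other cases $\Gamma$ is the closure of a sequence in the product of a closed ball and $[0,2\beta]$, which is compact and metrizable.

Since $(0,0)\in\Gamma$, the infimum may be restricted to $\|z-u\|\le\|z\|$. It is therefore attained, and (5.8) shows that $g(z)>0$ for $z\ne0$.

Let $z^{(m)}\rightharpoonup z$, and choose minimizers $(u_m,v_m)$ with $\|u_m\|\le2\|z^{(m)}\|$. Pass to a subsequence that realizes $\liminf g(z^{(m)})$ and along which $u_m\rightharpoonup u$ and $v_m\to v$, with $(u,v)\in\Gamma$. Then
$$\liminf_mg(z^{(m)})\ge v+\tfrac15\omega(\|z-u\|)\ge g(z).\tag{5.9}$$

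Now put
$$F(z)=g(z)\frac{Gz}{\|Gz\|}\quad(z\ne0),\qquad F(0)=0.$$
This operator returns exactly the vectors used in the construction. The rule is deterministic, so (1.1) generates the constructed sequence, and (iv) holds. Since $\|F\|=g$, (5.9) gives (iii).

Skew-adjointness gives $\langle Gw,z-w\rangle=\langle Gz,z-w\rangle$. At every point, $F$ is a positive multiple of $G$. Hence $F$ is pseudomonotone and vanishes only at $0$, which proves (i).

Finally, let $z,z'\ne0$ and $d=\|z-z'\|$. The unit vectors $Gz/\|Gz\|$ and $Gz'/\|Gz'\|$ differ by at most $\min\{2,4d/\|z'\|\}$. Therefore
$$\|F(z)-F(z')\|\le\tfrac15\omega(d)+\tfrac15\omega(\|z'\|)\min\Big\{2,\frac{4d}{\|z'\|}\Big\}\le\omega(d).$$
The last step uses monotonicity of $\omega$ when $\|z'\|\le d$, and monotonicity of $\omega(s)/s$ otherwise. If one point is $0$, the bound follows from $g(z)\le\frac15\omega(\|z\|)$. This proves (ii). ∎

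**Corollary 5.1.** *Let $H$ be separable and infinite dimensional. For every choice of $\mu$, $\lambda_1$ and $\{\xi_n\}$, there are a starting point and a pseudomonotone problem satisfying (A1)–(A4), with a unique solution, for which the iterates of (1.1)–(1.2) are bounded and have at least two weak cluster points.*

*Proof.* Take the operator from Theorem 5.1. By Lemma 4.2 the iterates are bounded, $d_n\to0$, and $F(w_n)=r_n\to0$ along a subsequence. By (A4), every weak cluster point of that subsequence is $0$. Since $z_n\not\rightharpoonup0$, there is another weak cluster point. ∎

**Remark 5.1.** The condition on $\omega$ is sharp. If $\omega(s)\le Ls$, then (1.2) gives $\lambda_n\ge\min\{\lambda_1,\mu/L\}$, and Case A of Theorem 4.2 applies with $\kappa=0$. Consider, in a separable infinite-dimensional space, all solvable pseudomonotone problems with modulus $\omega$ that satisfy (A4). Some rule with summable increments gives weak convergence to a solution on this whole class *if and only if* $\omega(s)=O(s)$.

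**Remark 5.2.** For $C=H$, the extragradient method [3] and the subgradient extragradient method [17] coincide with (1.1), so Theorem 5.1 applies to them as well. The theorem does not address randomized rules or rules that evaluate additional trial points. We also do not claim that the constructed operator is sequentially weakly continuous, which is a stronger property than (A4).

## 6 Conclusion

Without Lipschitz continuity, monotone and pseudomonotone problems place different demands on the stepsize in Tseng's method. For monotone uniformly continuous operators, the usual self-adaptive rule gives weak convergence however quickly its stepsizes vanish. For pseudomonotone operators in infinite dimensions, no deterministic rule with prescribed summable increments can guarantee this. A linesearch is still unnecessary: letting the stepsize recover according to the observed residual gives weak convergence, even for quasimonotone operators, with one projection and two evaluations per iteration.
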